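\documentclass[onecolumn,prx,notitlepage,nofootinbib]{revtex4-2}
\usepackage{amsmath,amssymb,amsthm,booktabs}
\usepackage[colorlinks,linkcolor=blue,citecolor=blue]{hyperref}
\newtheorem{definition}{Definition}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newcommand{\bigO}{\mathcal{O}}
\newcommand{\Nnew}{N_{\mathrm{new}}}
\newcommand{\polylog}{\operatorname{polylog}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\bx}{\boldsymbol{x}}
\newcommand{\bc}{\boldsymbol{c}}
\newcommand{\etal}{\textit{et al.}}

\begin{document}

\title{S-Forest: an Elementary Proof of Fast Retraining for Random Forest}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
A Random Forest (RF) deployed on a data stream has to be retrained as labelled examples accumulate, and the usual algorithms read all of them each time. Yalovetzky \etal~showed that their classical-quantum algorithm, QC-Forest, retrains a forest of clustering trees in time poly-logarithmic in the number of examples. We give a short, self-contained proof of this theorem that uses no quantum subroutine. Centroids, regression labels and class probabilities are all averages over a cluster, and one second-moment estimate for uniform sampling handles the three. The resulting algorithm, S-Forest, also meets the explicit time bounds of QC-Forest up to logarithmic factors, including their linear dependence on the inverse precision. A deterministic variant, with a larger polynomial dependence on the data parameters, computes exact averages for clusters of every size.
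\end{abstract}

\maketitle

\section{Introduction}

Random forests \cite{breiman} are a standard tool of supervised learning, and they are often used where labelled data keeps arriving. Refitting the forest on old and new data together keeps it current. Done directly, this costs time proportional to everything collected so far, however small the latest batch is.

Yalovetzky \etal~\cite{qcforest} addressed this cost with QC-Forest, whose trees split each node by $k$-means in a distance weighted by the relevance of the features. Their main result \cite[Theorem 1]{qcforest} says that $T$ trees built on $N$ examples with $d$ features can be retrained, after $\Nnew\ll N$ further examples arrive, in time $T\cdot\bigO(\polylog(Nd))$. The notation absorbs the batch size and explicit factors that depend on $d$, the shape of the trees, the number of classes, the tolerances and three norms of the data. The proof imports the analysis of Des-q \cite{desq}, which in turn adapts $q$-means \cite{qmeans}. It uses amplitude encoding, coherent inner-product estimation, a superposition over each cluster and amplitude estimation, and it adds a separate routine for class probabilities. We know of no other proof in the literature.

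For a single $k$-means iteration, classical replacements for $q$-means are known. In the line of work begun by Tang \cite{tang}, Cornelissen \etal~\cite{cdlt} gave one for balanced clusters, based on norm sampling and Freedman's inequality. The authors of Des-q remark that such techniques might improve classical tree retraining. The work closest to ours is that of Chen \etal~\cite{chen}, who analyze the uniform mini-batch step (see also \cite{sculley}) and weight the errors by cluster size. They factor the error into a random normalization and a fluctuation, control the first by a Chernoff bound and the second by its variance, and boost the success probability with a high-dimensional median. Their batch size depends on the smallest cluster. Both classical bounds are quadratic in the inverse precision, whereas that of QC-Forest is linear.

\subsection{Novel Contributions}

We prove the retraining theorem with Markov's inequality as the only tail bound. The proof rests on three observations.
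\begin{enumerate}
\item Tree growth, regression labels and multi-class labels are the same operation, an average over each cluster. A single second-moment bound covers this operation, even when the sample misses a cluster entirely, so no concentration argument for cluster counts is needed.
\item The time bounds of \cite{qcforest} are proportional to $\eta/\epsilon$, where $\epsilon$ is the precision and $\eta$ is the norm of a whole column of $n$ data entries. Sampling needs about $\eta^2/(n\epsilon^2)$ examples, and exact computation needs $n$. The smaller of these two numbers is at most their geometric mean, $\eta/\epsilon$. This inequality takes the place of amplitude estimation.
\item The column norms also limit the number of examples far from the origin. Merging all the others gives a deterministic proof that covers arbitrarily small clusters.
\end{enumerate}
The individual tools are old. The estimator is the mini-batch step of \cite{chen}. Our bound for it is the textbook calculation for partitioning estimates in regression \cite[Chapter 4]{gkkw}, followed by the median trick \cite{jvv}. Updating the feature weights from stored sums is the method of \cite{qcforest}, which we rederive. Our contribution is to show that these tools suffice for the whole theorem.

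Section~\ref{sec:build} describes the model. Section~\ref{sec:retrain} gives the algorithm and the main theorem, and compares its constants with those of \cite{qcforest}. Section~\ref{sec:ingredients} proves the ingredients and the deterministic variant, and Section~\ref{sec:conclusions} concludes.

\section{BUILD: The Initial RF Model}\label{sec:build}

Each tree has its own bootstrap sample, so we fix one tree and list its examples, with multiplicity, as $(\bx_i,y_i)$ for $i\in[n]$. Let $X$ be the $n\times d$ matrix with rows $\bx_i$. Let $Z$ be the $n\times q$ label matrix. For regression, $q=1$ and $Z$ is the label vector $Y$. For classification with class set $\mathcal M$, $q=|\mathcal M|$ and the columns of $Z$ are the indicators of the classes. Put
\[
\eta_1=\max_i\|\bx_i\|^2,\qquad
\eta_2=\text{largest column norm of }X,\qquad
\eta_3=\text{largest column norm of }Z .
\]
These are the parameters of \cite{qcforest}, except that $\eta_3$ is always $\|Y\|$ there. For classes coded by nonzero integers ours is no larger, since $\eta_3\le\sqrt n\le\|Y\|$. In bounds for the forest we take the largest values over the trees. For a column $f$ and a nonempty set $C\subseteq[n]$, write $\bar f_C=|C|^{-1}\sum_{i\in C}f_i$.

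The tree has depth $D$. Each internal node has $k\ge2$ children, and each child carries a centroid $\bc\in\mathbb R^d$. An example $\bx$ is \emph{routed} from the root by always moving to the child that minimizes
\[
\|\bx-\bc\|_w^2=\sum_{j=1}^d w_j(x_j-c_j)^2,
\]
with ties broken by index. The feature weights $w_j\in[0,1]$ are defined in Section~\ref{sec:weights}. The \emph{cluster} of a node is the set of indices routed through it. The training procedure is as follows.
\begin{itemize}
\item \textbf{Tree growth.} For $t=1,\dots,D$, attach $k$ children with initial centroids to each node of depth $t-1$. Then, at most $K$ times, replace all centroids of depth $t$ by the means of the rows of $X$ over their current clusters.
\item \textbf{Leaf labels.} Label each leaf by the mean of the rows of $Z$ over its cluster. This is the mean response for regression and the vector of class probabilities for classification.
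\end{itemize}
We call each of these at most $KD+1$ averaging steps a \emph{pass}. Nothing is required of a pass on an empty cluster; our algorithms return zero there. As in \cite[Section IV B]{qcforest}, the initial centroids are taken as given. They may depend on all earlier passes.

From the output of QC-Forest-BUILD, our main algorithm uses only the array of examples and the sums from which the weights were computed. We count as one \emph{operation} an exact arithmetic step, a memory access, or the draw of a uniform index, and we charge $\polylog(Nd)$ time for each. Routing one example takes $\bigO(kDd)$ operations.

\section{S-Forest-RETRAIN: Retraining of RF Model by Sampling}\label{sec:retrain}

From now on, $n\le N+\Nnew$, the matrices $X,Z$ and their norms refer to the old and new examples of the tree together. Fix tolerances $0<\epsilon_a\le\eta_a$ for $a=1,2,3$, a failure probability $0<\Delta<1$ and a cluster fraction $0<\rho\le k^{-D}$.

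QC-Forest carries out the training procedure approximately. It allows error $\epsilon_1$ in the inner products used for routing, $\epsilon_2$ in the centroids, which Des-q estimates coordinate by coordinate, and $\epsilon_3$ in the leaf labels. As in the $\delta$-$k$-means model \cite{qmeans}, the error of a pass is measured against the clusters that the run itself has produced. We measure it in the same way.

\begin{definition}[Accurate retraining]\label{def:accurate}
A tree is retrained \emph{accurately} if it results from the training procedure on all $n$ examples, with exact weights and exact routing, when each mean $\bar f_C$ in each pass is replaced by a number within
\begin{equation}\label{eq:accuracy}
\epsilon\,\frac{\rho n}{|C|}
\end{equation}
of it. Here $\epsilon=\epsilon_2$ for the columns of $X$ and $\epsilon=\epsilon_3$ for those of $Z$.
\end{definition}

Thus every cluster with at least $\rho n$ examples has error at most $\epsilon$. Whatever the cluster sizes are, the error of a pass averaged over the $n$ examples is at most $k^D\rho\epsilon\le\epsilon$.

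Let $J=k^D(KDd+q)$, which bounds the number of scalar means computed for one tree. Let $r$ be the least odd integer with $r\ge\log_2(J/\Delta)$, and define the batch sizes
\begin{equation}\label{eq:batch}
m_a=\min\left\{n,\ \left\lceil\frac{32\,\eta_a^2}{n\rho^2\epsilon_a^2}\right\rceil\right\},\qquad a=2,3 .
\end{equation}

\medskip
\noindent\begin{minipage}{\linewidth}
\hrule\smallskip
\textbf{Algorithm 1} S-Forest-RETRAIN (run for each tree)
\smallskip\hrule
\begin{description}
\item[Input] The output of BUILD and $\Nnew$ new examples.
\item[Output] The new feature weights, centroids and leaf labels.
\item[Step 1] Draw the tree's bootstrap sample of at most $\Nnew$ new examples and append it to the array.
\item[Step 2] Update the stored sums, and read off the weights, $\eta_2$ and $\eta_3$.
\item[Step 3] Grow the tree, performing each pass by \textsc{Means}$(X,m_2)$.
\item[Step 4] Label the leaves by \textsc{Means}$(Z,m_3)$.
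\end{description}
\textsc{Means}$(F,m)$: If $m=n$, route all examples and return the exact means. Otherwise do the following $r$ times: draw $m$ fresh independent uniform indices, route them, and for each cluster average the rows of $F$ at the draws that land in it, taking zero if there are none. Return the entrywise medians of the $r$ results.
\smallskip\hrule
\end{minipage}
\medskip

\begin{theorem}[Time complexity of S-Forest-RETRAIN]\label{thm:main}
From the output of QC-Forest-BUILD and $\Nnew\le N$ new examples, Algorithm 1 retrains the $T$ trees, for regression or for any number of classes. Each tree is retrained accurately with probability at least $1-\Delta$. On every input the running time is
\begin{equation}\label{eq:time}
T\cdot\bigO\!\left((\Nnew+q)\,d+\frac r\rho\left[KkD^2d\,\frac{\eta_2}{\epsilon_2}+(kDd+q)\,\frac{\eta_3}{\epsilon_3}\right]\right)\polylog(Nd).
\end{equation}
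For $\rho=\Theta(k^{-D})$, and with the parameters suppressed as in \cite{qcforest}, this is $T\cdot\bigO(\polylog(Nd))$.
\end{theorem}

\begin{proof}
Since $\min\{u,v\}\le\sqrt{uv}$ and $\eta_a/(\rho\epsilon_a)\ge k^D$, we have
\begin{equation}\label{eq:geometric}
m_a+k^D\ \le\ 1+\sqrt{32}\,\frac{\eta_a}{\rho\epsilon_a}+k^D\ \le\ \frac{8\,\eta_a}{\rho\epsilon_a}.
\end{equation}
We count the operations of the four steps for one tree.

\noindent 1. \emph{New examples.} Appending them takes $\bigO(\Nnew d)$.

\noindent 2. \emph{Feature weights.} The exact update in Section~\ref{sec:weights} takes $\bigO((\Nnew+q)d)$.

\noindent 3. \emph{Tree growth.} A pass routes at most $rm_2$ examples and computes at most $k^Dd$ medians of $r$ numbers, each in linear time. The at most $KD$ passes take $\bigO\big(rKD(m_2kDd+k^Dd)\big)$.

\noindent 4. \emph{Leaf labels.} A row of $Z$ has at most one nonzero entry, so the last pass takes $\bigO\big(r(m_3kDd+k^Dq)\big)$.

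Adding these counts and using \eqref{eq:geometric} gives \eqref{eq:time}.

For accuracy, consider a pass that samples, and condition on everything before it. Its clusters are then fixed and its draws are fresh. By Lemma~\ref{lem:means} below with $\gamma=\rho\epsilon$, each of its outputs violates \eqref{eq:accuracy} with probability at most $2^{-r}$. A union bound over all passes gives failure probability at most $J2^{-r}\le\Delta$.
\end{proof}

Replacing $\Delta$ by $\Delta/T$ makes all trees accurate at once. The array and the sums are up to date after a run, so the theorem applies again to the next batch.

Table~\ref{tab:compare} compares \eqref{eq:time} with the explicit factors in the proof of \cite[Theorem 1]{qcforest}. None of ours is larger. The batch sizes \eqref{eq:batch} often give much more. For standardized features $\eta_2=\sqrt n$, so the factors of \cite{qcforest} themselves grow like $\sqrt N$. Our operation count is bounded independently of $N$ as soon as the mean squares $\eta_2^2/n$ and $\eta_3^2/n$ are bounded.

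\begin{table}[h]
\caption{Time per tree, omitting logarithmic factors (including $r$). The last column takes $\rho=\Theta(k^{-D})$ and uses $kD\le k^D$. Recall that $\eta_1/\epsilon_1\ge1$.}
\label{tab:compare}
\begin{center}
\begin{tabular}{l@{\qquad}l@{\qquad}l}
\toprule
Step & QC-Forest \cite{qcforest} & Theorem~\ref{thm:main}\\
\midrule
New examples & $\Nnew d$ & $\Nnew d$\\
Feature weights & $\Nnew dq$ & $(\Nnew+q)d$\\
Tree growth & $KDk^{3D}d\,(\eta_1/\epsilon_1)^2\,\eta_2/\epsilon_2$ & $KDk^{2D}d\,\eta_2/\epsilon_2$\\
Leaf labels & $qDk^{3D}d\,(\eta_1/\epsilon_1)\,\eta_3/\epsilon_3$ & $qk^{2D}d\,\eta_3/\epsilon_3$\\
\bottomrule
\end{tabular}
\end{center}
\end{table}

The choice $\rho=\Theta(k^{-D})$ gives error at most $\epsilon$ on all clusters when they are balanced, which is the usual assumption for $q$-means (see \cite{cdlt,chen}). The argument behind QC-Forest also needs clusters that are not too small: Des-q obtains the state of a cluster $C$ from a measurement that returns $C$ with probability $|C|/n$ \cite[Algorithm 1, Step 3.4]{desq}, and the stated bounds have no factor $n/|C|$. The statement of \cite[Theorem 1]{qcforest} does not list such an assumption, however. We therefore also prove the bound $T\cdot\bigO(\polylog(Nd))$ with full accuracy on clusters of every size, in Theorem~\ref{thm:exact}. We do not claim the constants of Table~\ref{tab:compare} for that variant.

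\section{Algorithmic Ingredients}\label{sec:ingredients}

\subsection{Feature Weight Update}\label{sec:weights}

BUILD computes the weights from $n$ and the sums $A_j=\sum_ix_{ij}$ and $Q_j=\sum_ix_{ij}^2$, together with one of two further sets of sums. (They are stored in \cite{qcforest} in the equivalent form of means and squared deviations.) For regression or two classes, the further sums are $A_y=\sum_iy_i$, $Q_y=\sum_iy_i^2$ and $P_j=\sum_ix_{ij}y_i$, and the weight is the absolute Pearson correlation. For any number of classes, they are the class sizes $n_l$ and $A_{jl}=\sum_{i:y_i=l}x_{ij}$, and the weight is the squared correlation ratio. Expanding the centered sums in the two definitions gives, respectively,
\begin{equation}
w_j=\frac{|P_j-A_jA_y/n|}{\sqrt{(Q_j-A_j^2/n)(Q_y-A_y^2/n)}},
\qquad
w_j=\frac{\sum_{l:\,n_l>0}A_{jl}^2/n_l-A_j^2/n}{Q_j-A_j^2/n},
\end{equation}
with $w_j=0$ if the denominator vanishes. The weight vector may then be normalized.

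A new example adds one term to each of $\bigO(d)$ sums, and evaluating the formulas takes $\bigO(dq)$ operations. The same sums give the total and the norm of every column of $X$ and $Z$. Indeed, the indicator of class $l$ has total $n_l$ and norm $\sqrt{n_l}$, and for two classes the $n_l$ are determined by $n$ and $A_y$.

\subsection{Cluster Means for Tree Growth and Leaf Labels}

\begin{lemma}[Sampling a cluster mean]\label{lem:means}
Let $f\in\mathbb R^n$ with $\|f\|\le\eta$, let $C\subseteq[n]$ be nonempty, and put $p=|C|/n$. Draw $m\ge1$ independent uniform indices. Let $\hat f_C$ be the average of $f$ over the draws that land in $C$, or zero if there are none. Then
\begin{equation}\label{eq:mse}
\E\,(\hat f_C-\bar f_C)^2\le\frac{2\eta^2}{nmp^2}.
\end{equation}
If $\gamma>0$, $m\ge32\eta^2/(n\gamma^2)$ and $r$ is odd, then the median of $r$ independent copies of $\hat f_C$ is within $\gamma/p$ of $\bar f_C$, except with probability at most $2^{-r}$.
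\end{lemma}

\begin{proof}
Let $v=|C|^{-1}\sum_{i\in C}f_i^2$, so that $v\le\eta^2/(np)$. Condition on which draws land in $C$, and let $s$ be their number. These draws are independent and uniform on $C$. The conditional mean squared error is therefore at most $v/s$ if $s\ge1$, and it equals $(\bar f_C)^2\le v$ if $s=0$. In both cases it is at most $2v/(s+1)$. Since $s$ is binomial,
\[
\E\,\frac1{s+1}=\int_0^1\E\,u^s\,du=\int_0^1(1-p+pu)^m\,du\le\frac1{(m+1)p}.
\]
This proves \eqref{eq:mse}. By Markov's inequality, one copy errs by more than $\gamma/p$ with probability at most $2\eta^2/(nm\gamma^2)\le1/16$. If the median does so, then so do all copies in some set of at least $r/2$ of them. There are at most $2^r$ such sets, so this has probability at most $2^r16^{-r/2}=2^{-r}$.
\end{proof}

The proof of Theorem~\ref{thm:main} is now complete.

\subsection{Clusters of Arbitrary Size}

So far we have not used the routing tolerance $\epsilon_1$. Write $\langle\bx,\bc\rangle_w=\sum_jw_jx_jc_j$. Routing selects the child that minimizes $\|\bc\|_w^2-2\langle\bx,\bc\rangle_w$. If each inner product is off by at most $\epsilon_1$, the selected child is within $4\epsilon_1$ of the least squared distance, as $\delta$-$k$-means permits for $\delta=4\epsilon_1$. With this tolerance, sampling can be avoided altogether.

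We treat $\eta_1$ as known, and we use one more part of the output of BUILD. Its KP-tree \cite{kp} contains a classically readable binary tree of depth $\bigO(\log n)$. The leaves hold the numbers $\|\bx_i\|^2$, and each other node holds the sum of the leaves below it. Adding an example to this tree takes $\bigO(d+\log n)$ operations.

\begin{theorem}[Deterministic retraining]\label{thm:exact}
Suppose the initial centroids have squared norm at most $\eta_1$, as training examples do, and put $H=d\eta_1\eta_2^2/\epsilon_1^2$. From the input of Theorem~\ref{thm:main}, the forest can be retrained in time
\[
T\cdot\bigO\Big((\Nnew+q)\,d+KD\big[HkDd+k^D(d+q)\big]\Big)\polylog(Nd),
\]
with no randomness beyond the bootstrap. Every inner product used for routing has error at most $\epsilon_1$. The weights are exact, and so are the centroids, leaf labels and class counts of all the resulting nonempty clusters. With the parameters suppressed as in \cite{qcforest}, the time is $T\cdot\bigO(\polylog(Nd))$.
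\end{theorem}

\begin{proof}
Perform Steps 1 and 2 and update the tree of norms. Put $\tau=\epsilon_1^2/\eta_1$, and call an example \emph{heavy} if $\|\bx_i\|^2>\tau$ and \emph{light} otherwise. Since $\sum_i\|\bx_i\|^2\le d\eta_2^2=H\tau$, at most $H$ examples are heavy, and at most $H$ nodes on each level of the tree of norms hold more than $\tau$. Descending through these nodes lists the heavy examples in $\bigO(H\log n)$ operations. Subtracting them from the stored totals gives the number of light examples and the sums of their rows in $X$ and $Z$.

Now run the training procedure, routing heavy examples exactly and using zero for every inner product with a light example. Each centroid is an initial centroid, a mean of examples, or zero, so $\|\bc\|^2\le\eta_1$. Hence for light $\bx$,
\[
|\langle\bx,\bc\rangle_w|\le\|\bx\|\,\|\bc\|\le\sqrt{\tau\eta_1}=\epsilon_1 .
\]
All light examples follow the same path, and we know their number and their sums. A pass therefore obtains exact totals and means for all clusters by routing at most $H+1$ points. This takes $\bigO(HkDd+k^D(d+q))$ operations, and there are at most $KD+1$ passes.
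\end{proof}

Representing a group of nearby points by its count and its sum is the idea behind BIRCH \cite{birch}, and the descent is the usual dyadic search for heavy items \cite{cm}. Theorem~\ref{thm:exact} relies on the convention of \cite{qcforest} that $\eta_2$ counts as a constant. For standardized features it gives no saving, and Theorem~\ref{thm:main} is the one to use.

\section{Conclusions}\label{sec:conclusions}

Retraining a QC-Forest tree consists of updating a few sums and making at most $KD+1$ averaging passes. One second-moment bound controls every pass, for centroids and for both kinds of labels. Reading all the data whenever that is cheaper than sampling recovers the stated dependence on the precision, and a counting argument covers arbitrarily small clusters. As in \cite{qcforest}, the guarantees concern the individual training steps and not the predictive quality of the forest. Quantum mean estimation can still give polynomial savings within a pass \cite{cdlt,chen}, but the poly-logarithmic dependence on the number of examples needs only a classical computer.

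\begin{thebibliography}{99}

\bibitem{breiman} L. Breiman, ``Random forests,'' \emph{Machine Learning} \textbf{45}, 5--32 (2001).

\bibitem{qcforest} R. Yalovetzky, N. Kumar, C. Li, and M. Pistoia, ``QC-Forest: a classical-quantum algorithm to provably speedup retraining of random forest,'' arXiv:2406.12008 (2024).

\bibitem{desq} N. Kumar, R. Yalovetzky, C. Li, P. Minssen, and M. Pistoia, ``Des-q: a quantum algorithm to provably speedup retraining of decision trees,'' \emph{Quantum} \textbf{9}, 1588 (2025), arXiv:2309.09976.

\bibitem{qmeans} I. Kerenidis, J. Landman, A. Luongo, and A. Prakash, ``q-means: A quantum algorithm for unsupervised machine learning,'' in \emph{Advances in Neural Information Processing Systems 32} (2019).

\bibitem{tang} E. Tang, ``A quantum-inspired classical algorithm for recommendation systems,'' in \emph{Proc. 51st ACM Symposium on Theory of Computing} (2019).

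\bibitem{cdlt} A. Cornelissen, J. F. Doriguello, A. Luongo, and E. Tang, ``Do you know what q-means?,'' arXiv:2308.09701.

\bibitem{chen} T. Chen, A. Ray, A. Seshadri, D. Herman, B. Bach, P. Deshpande, A. Som, N. Kumar, and M. Pistoia, ``Provably faster randomized and quantum algorithms for $k$-means clustering via uniform sampling,'' arXiv:2504.20982 (2025).

\bibitem{sculley} D. Sculley, ``Web-scale $k$-means clustering,'' in \emph{Proc. 19th International Conference on World Wide Web} (2010).

\bibitem{gkkw} L. Gy\"orfi, M. Kohler, A. Krzy\.zak, and H. Walk, \emph{A Distribution-Free Theory of Nonparametric Regression} (Springer, 2002).

\bibitem{jvv} M. R. Jerrum, L. G. Valiant, and V. V. Vazirani, ``Random generation of combinatorial structures from a uniform distribution,'' \emph{Theoretical Computer Science} \textbf{43}, 169--188 (1986).

\bibitem{kp} I. Kerenidis and A. Prakash, ``Quantum recommendation systems,'' in \emph{Proc. 8th Innovations in Theoretical Computer Science Conference} (2017).

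\bibitem{birch} T. Zhang, R. Ramakrishnan, and M. Livny, ``BIRCH: an efficient data clustering method for very large databases,'' in \emph{Proc. ACM SIGMOD} (1996).

\bibitem{cm} G. Cormode and S. Muthukrishnan, ``An improved data stream summary: the count-min sketch and its applications,'' \emph{Journal of Algorithms} \textbf{55}, 58--75 (2005).

\end{thebibliography}

\end{document}
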